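# Through Thick and Thin: The Speed Limit of Perfect Source Obfuscation on Random Trees of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

On a regular tree, adaptive diffusion hides the author of a message among all of its recipients while spreading at half the speed of flooding. On random trees with independent degrees it is known to fall short. We determine how well any protocol can do there. Suppose that degrees are bounded and at least two, that the number of children of a node has minimum $b$ and mean $\nu>1$, and that the protocol may know the tree. Call obfuscation perfect if the detection probability of the best snapshot adversary, multiplied by the number of infected nodes, tends to one in mean. We prove that the supremum of the rates $\lambda$ at which such a protocol can reach $\lambda^T$ nodes by time $T$, with probability tending to one, is
$$\min\{b,\sqrt{\nu}\}.$$
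Half the speed of flooding can therefore be approached exactly when $\nu\le b^2$. Beyond that point the speed is set by the smallest degree, however rare it is. If $b\ge2$ and a constant factor in the detection probability is tolerated, the limit is $\sqrt\nu$. Every rate below these limits is attained by a new protocol, which we call staggered diffusion.

## 1. Introduction

Removing the author's name from a message does not make it anonymous. The set of users who have received the message has a shape, and under ordinary diffusion that shape points to the author [12]. Fanti, Kairouz, Oh and Viswanath [3] showed that a designer who controls the delays can remove this clue. At even times on a regular tree, their *adaptive diffusion* makes all infected nodes but one equally likely to be the source. It takes only twice as long as flooding to reach a given number of users.

Contact networks are not regular. As a first step toward realistic ones, [3] simulated the protocol on trees with i.i.d. degrees and found that obfuscation deteriorates as the degrees become more uneven. This could be a defect of one protocol or a limitation of all of them. We show that the answer depends on the degree distribution, and we find the exact boundary.

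**Related work.** The closest work is by Fanti, Kairouz, Oh, Ramchandran and Viswanath [4, 5]. They characterize the detection probability on Galton–Watson trees for the version of adaptive diffusion that always passes its token, and prove that it does not obfuscate perfectly. They also propose a preferential-attachment variant that does better in simulations. We know of no earlier result that identifies the best speed of perfect obfuscation on these trees.

Rácz and Richey [10] study regular trees under several independent snapshots, and the tension between obfuscation and local spreading. Luo, Tay and Leng [8] study a game between a source and an adversary who searches near the Jordan center. Gossip observed by curious nodes is studied in [2, 6].

Our proofs use the mass-transport principle [1] and a change of measure along a spine, in the style of [9]. Growing the infection around a path that leaves the source is the idea of [3], and steering that path by the sizes of the subtrees ahead is the idea of [4, 5]. Our hierarchy of geometric delays resembles Ruelle's cascades [11].

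**Model.** Let $D$ be a random variable on $\{2,\dots,\Delta\}$, and put
$$\nu=\mathbb E[D-1]>1,\qquad b=\min\{d-1:\mathbb P(D=d)>0\}.$$
The contact network $G$ is a random tree rooted at the source $v^*$. Degrees are independent, and every node other than $v^*$ has degree distributed as $D$. We allow two laws for the degree of $v^*$.

- In the *i.i.d. model* of [3], it is also distributed as $D$. We then set $\pi(x)=\deg(x)$.
- In the *uniform model*, it equals $d$ with probability proportional to $\mathbb P(D=d)/d$. This is the view from a uniformly random user of a large configuration-model network. We then set $\pi(x)=1$.

In both models the mass-transport principle [1] states that, for every nonnegative $F(x,y)=F(G,x,y)$ invariant under isomorphisms,
$$\mathbb E\Big[\frac1{\pi(v^*)}\sum_yF(v^*,y)\Big]=\mathbb E\Big[\frac1{\pi(v^*)}\sum_xF(x,v^*)\Big].\tag{1}$$

**Adversary.** The adversary knows the unrooted tree, the protocol and the time $T$, and sees the infected set $V_T$. Write $N_T=|V_T|$, and let $\mathbb P_x$ be the law of the spread from $x$ on the given tree. When $V_T=S$, the posterior of the source is
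$$p_T(x)=\frac{\pi(x)\,\mathbb P_x(V_T=S)}{\sum_y\pi(y)\,\mathbb P_y(V_T=S)}\tag{2}$$
(Appendix A). The optimal estimate $\hat v$ maximizes $p_T$, with ties broken uniformly. In the uniform model it is the maximum likelihood estimate. In the i.i.d. model it weights the likelihood by the degree, as in [4, 5].

**Spreading.** A protocol assigns to each tree and source a law on sequences $\{v^*\}=V_0\subseteq V_1\subseteq\cdots$ in which every new node of $V_{t+1}$ has a neighbor in $V_t$. The assignment is measurable and commutes with isomorphisms. It may depend on the whole tree. Unsubscripted probabilities and expectations average over both the tree and the protocol. We use two metrics.

(a) A protocol *spreads at rate $\lambda$* if $\mathbb P(N_T\ge\lambda^T)\to1$. Flooding spreads at every rate below $\nu$, so half its speed corresponds to $\lambda=\sqrt\nu$.

(b) The *leakage* at time $T$ is
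$$L_T=\mathbb E\big[N_T\max_xp_T(x)\big]=\mathbb E\big[N_T\,\mathbb P(\hat v=v^*\mid N_T)\big]\ge1.$$
Obfuscation is *perfect* if $L_T\to1$.

Metric (b) is the condition $\mathbb P(\hat v=v^*\mid N_T=n)=(1+o(1))/n$ of [3], with the error measured in mean. If that condition holds uniformly in $T$ and $N_T\to\infty$ in probability, then $L_T\to1$. Conversely, $L_T\to1$ gives that condition outside a set of values of $N_T$ of vanishing probability.

**Key insights.** If the source is a uniformly random infected node, then the snapshot contains every local pattern of the network with its natural frequency. One such pattern is the center of a large patch in which every node has $b$ children. Only about $b^r$ nodes can reach such a center within $r$ steps, and those nodes must also appear with their natural frequency. This caps the rate at $b$.

To approach the cap, we must change how branches are grown. Adaptive diffusion obtains an overall rate $\lambda$ by growing its newest branch at rate $\lambda^2$, which is too fast for such a patch once $\lambda>\sqrt b$. We instead start many branches early and grow them slowly. Unfinished branches then make up much of the snapshot, so the source must be able to lie in one. It achieves this by leaving its own branch unfinished by a random amount at every scale.

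**Contributions.** For both models, and for protocols that may know the tree, Theorem 4.1 gives the following picture.

| Rate | Best possible leakage |
|---|---|
| $1<\lambda<\min\{b,\sqrt\nu\}$ | $L_T\to1$ |
| $b<\lambda<\sqrt\nu$ | $\limsup L_T\ge1+\varepsilon(\lambda,D)>1$; bounded if $b\ge2$ |
| $\lambda>\sqrt\nu$ | exponentially large in $T$ |

For $b\ge2$, the factor two of [3] is thus replaced by $\max\{2,\log\nu/\log b\}$. For $b=1$, no perfectly obfuscating protocol spreads at a rate above one.

**Organization.** Section 2 gives a simple protocol and the basic obstruction. Section 3 introduces staggered diffusion and bounds its leakage. Section 4 tunes it to the tree and states the main theorem. Section 5 discusses limitations. Most proofs are in the appendices.

## 2. Warm-up Examples

### 2.1 Spreading on a pruned tree

The simplest response to irregularity is to discard it, much as the experiments of [3] cap the number of neighbors that a node infects. Let the source keep $b+1$ uniformly chosen neighbors, and let every other kept node keep $b$ uniformly chosen children. Run adaptive diffusion on the resulting $(b+1)$-regular tree.

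**Proposition 2.1.** *Suppose that $G$ follows the i.i.d. model with $b\ge2$. At every even time $T\ge2$, this protocol has the following properties:*

*(a) it has infected $\Theta(b^{T/2})$ nodes;*

*(b) the posterior is uniform on the infected nodes other than the center.*

The proof is in Appendix B. Pruning gives only the rate $\sqrt b$, and gains nothing from nodes of higher degree. We will see that the optimal rate can be as large as the square of this.

### 2.2 Spreading through a thin patch

Fix $r\ge1$, and call a node *thin* if every node within distance $r$ of it has degree $b+1$. Let $\alpha_r>0$ be the probability that $v^*$ is thin, and let $X_t$ be the number of thin nodes in $V_t$.

**Proposition 2.2.** *In either model, every protocol satisfies the following at every time $t$:*

*(a) $\mathbb E[N_t/X_t\mid v^*\text{ thin}]\le L_t/\alpha_r$;*

*(b) $\mathbb E[X_{t+r}/X_t\mid v^*\text{ thin}]\le\Delta(2r+1)b^r+\Delta^{r+1}(L_t-1)/\alpha_r$.*

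The proof is in Appendix B. When $L_t\to1$, the last term vanishes no matter how small $\alpha_r$ is. Arbitrarily rare patches therefore constrain a perfectly obfuscating protocol.

## 3. Staggered Diffusion

The protocol has two ingredients. A *profile* determines which nodes may be infected, and a hierarchy of *lags* determines when.

**Profiles.** We read a directed edge $e=(x,y)$ as saying that $y$ is the parent of $x$. Its *successors* are the edges $(y,z)$ with $z\ne x$. For a function $g$ on directed edges, write
$$(Bg)(e)=\sum_{e'\text{ successor of }e}g(e'),\qquad g[x]=\sum_{y\sim x}g(x,y).$$
A profile is a sequence $g_0,g_1,\dots$ of positive functions on directed edges, determined by the unrooted tree and bounded by one deterministic constant, such that
$$g_i\le Bg_{i+1}\qquad\text{and}\qquad\mathbb E\,g_i[v^*]\le\nu^{-i+o(i)}.\tag{3}$$

**Parameters.** Fix $1<\lambda<\mu<\sqrt\nu$. Choose $\theta\in(\lambda,\mu)$ and $\gamma>0$ with $\theta e^\gamma<\mu$. Define $\sigma>2$ by $\theta^\sigma=\nu$. Choose $\rho>1$ so close to one that
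$$\lambda^{\rho^2}<\theta\qquad\text{and}\qquad(\Delta\mu)^{\rho-1}(\mu/\nu)^{1/(\sigma\rho)}<1.\tag{4}$$
For each *level* $m\ge1$, set
$$H_m=\lceil\rho^m\rceil+m,\qquad t_m=\lceil\sigma H_m\rceil,\qquad J_m=m^4,\qquad\mu_m=\theta e^{\gamma/m}.$$
For $i\ge0$, let $m(i)$ be the least $m$ with $H_m\ge i$.

**Lags.** A lag is a nonnegative integer that measures how far a branch is from completion. A lag $a$ at level $m+1$ produces the lag $(a+J_m-\Gamma)_+$ at level $m$, where $\Gamma$ is geometric with $\mathbb P(\Gamma\ge j)=\mu_m^{-j}$ for $j\ge0$. The transition probabilities are
$$K_m(a,a')=\mu_m^{-a-J_m}\,\kappa_m(a')\,\mathbf 1\{a'\le a+J_m\},\tag{5}$$
where $\kappa_m(0)=1$ and $\kappa_m(j)=\mu_m^j-\mu_m^{j-1}$ for $j\ge1$. Note that $\sum_{j\le s}\kappa_m(j)=\mu_m^s$.

Below the cutoff, changing $a$ only rescales (5). A branch that has stopped growing can therefore remain typical while new branches appear around it.

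For $m\ge2$, let $\phi_m(j)=\kappa_m(j)\mu_{m-1}^{-j}/z_m$, where $z_m\ge1$ makes $\phi_m$ a probability distribution. Since $\mu_m/\mu_{m-1}\le e^{-\gamma/m^2}$,
$$\sum_{j>J_m}\phi_m(j)\le\varepsilon_m:=\frac{m^2}{\gamma}e^{-\gamma m^2}.\tag{6}$$
Put $A_1=1$ and $A_{m+1}=A_m\mu_m^{J_m}/z_{m+1}$. Then $A_m\le\mu^{m^5}$, and
$$A_{m+1}\kappa_{m+1}(a)\,K_m(a,a')=A_m\kappa_m(a')\,\phi_{m+1}(a)\,\mathbf 1\{a'\le a+J_m\}.\tag{7}$$

Let $\Omega_n$ be the measure $A_n\,\kappa_n\otimes\phi_{n+1}\otimes\phi_{n+2}\otimes\cdots$ on sequences $(a_m)_{m\ge n}$, restricted to those with $a_m\le a_{m+1}+J_m$ for all $m\ge n$. By (7), these measures are consistent: extending $\Omega_{n+1}$ by one step of $K_n$ gives $\Omega_n$. Finally, define
$$O_i=\{a_m\le J_m+i\text{ for all }m\ge m(i)\},\qquad Q(i)=\Omega_{m(i)}(O_i).$$
The sequences with $a_m\le J_m$ for all $m$ satisfy every constraint, and have positive measure by (6). Moreover $m(i)=O(\log(i+2))$ and $\mu_1<\mu$. Hence, for some constant $C$,
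$$0<Q(i)\le A_{m(i)}\,\mu_{m(i)}^{J_{m(i)}+i}\le C\mu^i.\tag{8}$$

The sequence $Q$ does not depend on the profile. The *coverage* of a node $x$ is
$$c(x)=\sum_{i\ge0}Q(i)\,g_i[x].$$
By (3) and (8), $\mathbb E\,c(v^*)<\infty$. By (1), almost surely every node has finite coverage.

**Protocol 1 (Staggered Diffusion).**

1. *Height.* Choose $i\ge0$ and an edge $e_i$ leaving $v^*$ with probability $Q(i)g_i(e_i)/c(v^*)$.
2. *Ray.* For each $j\ge i$, choose a successor $e_{j+1}$ of $e_j$ with probability $g_{j+1}(e_{j+1})/(Bg_{j+1})(e_j)$. The parent of any node is its neighbor toward the far end of this ray. The source has height $i$, and each parent is one higher than its children.
3. *Skeleton.* Keep the ray. If an off-ray node $x$ of height $j\ge0$ has a kept parent $y$, keep $x$ independently with probability $g_j(x,y)/(Bg_{j+1})(x,y)$. Kept nodes of height $H_m$ are *gates of level $m$*. For $m\ge m(i)$, let $u_m$ be the gate of level $m$ on the ray.
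4. *Final lags.* Draw $(a_m^*)_{m\ge m(i)}$ from $\Omega_{m(i)}$ conditioned on $O_i$.
5. *Current lags.* At time $t$, the gate $u_m$ has lag $a_m(t)=\max\{a_m^*,\,t_{m+1}-t\}$. Each off-ray gate of level $m$ draws its own $\Gamma$ once. Its lag is $(a+J_m-\Gamma)_+$, where $a$ is the current lag of the gate of level $m+1$ above it.
6. *Infection.* The *zone* of an off-ray node is the least $\ell$ such that $u_\ell$ is its ancestor. The set $V_t$ consists of $v^*$, the ray nodes of height at most $t$, and every kept off-ray node $x$ whose height $j$ and zone $\ell$ satisfy:
   - (R1) each off-ray gate at or above $x$ has current lag at most $J_m+j$, where $m$ is its level;
   - (R2) $a_m^*\le J_m+j$ for all $m\ge\ell$;
   - (R3) $t\ge t_\ell-j$.

This is a legal protocol. Lags never increase, and they fall by at most one per step. So $V_t$ is increasing, and if an off-ray node of $V_t$ has an off-ray parent, that parent satisfies (R1)–(R3) at time $t-1$. If the parent is on the ray, then $j+1\le H_\ell$, and (R3) gives $t-1\ge2H_\ell-(j+1)\ge j+1$. The parent is again in $V_{t-1}$. No off-ray node satisfies (R3) at time zero.

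**Theorem 3.1.** *Suppose that $1<\lambda<\mu<\sqrt\nu$, and that the profile satisfies $c(x)\ge\pi(x)$ for all $x$. In either model, Protocol 1 has the following properties:*

*(a) $\mathbb P(N_T<\lambda^T)$ decays faster than every power of $T$;*

*(b) $\displaystyle\limsup_{T\to\infty}L_T\le\mathbb E\big[c(v^*)/\pi(v^*)\big]$.*

The proof is in Appendix C. The theorem turns the design problem into a static one: find a profile with $c=\pi$.

## 4. Irregular Contact Networks

### 4.1 Choosing the profile

A profile must decay like $\nu^{-i}$ on average, but inside a thin patch it can decay only like $b^{-i}$. Since $Q(i)\le C\mu^i$, the slower decay is enough to keep the coverage uniformly under control when $\mu<b$.

**Proposition 4.1.** *Suppose that $b\ge2$ and $1<\lambda<\mu<\sqrt\nu$. Then, in either model:*

*(a) there is a profile with $c\ge\pi$;*

*(b) if also $\mu<b$, there is a profile with $c=\pi$.*

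*Proof.* Let $Z_j=B^j\mathbf 1$, so that $Z_j(e)$ counts the edges reached from $e$ by taking successors $j$ times. Set $\hat g_0=1$. For $r\ge0$, define
$$\hat g_{(r+1)^2}(e')=\max_e\frac{\hat g_{r^2}(e)}{Z_{2r+1}(e)},$$
where $e$ ranges over the edges from which $e'$ is reached in $2r+1$ steps. For $r^2<i<(r+1)^2$, set $\hat g_i=B^{(r+1)^2-i}\hat g_{(r+1)^2}$.

The inequality $\hat g_i\le B\hat g_{i+1}$ is an equality unless $i$ is a square. For $i=r^2$, its right side at $e$ is a sum of $Z_{2r+1}(e)$ terms, each at least $\hat g_{r^2}(e)/Z_{2r+1}(e)$. So it holds there too.

Since $b^j\le Z_j\le\Delta^j$, we have the uniform bound
$$\hat g_i\le b^{-i}e^{O(\sqrt i)}.\tag{9}$$
For $i\ge1$, the value $\hat g_i[v^*]$ involves only counts $Z_j(e)$ with $j\le7i$ and $e$ within distance $7i$ of $v^*$. On the event $\mathcal G_{7i}$ of Lemma A.1, each of the $O(\sqrt i)$ successive divisors is within a factor $e^{(7i)^{1/4}}$ of the corresponding power of $\nu$. On that event $\hat g_i[v^*]\le\nu^{-i}e^{O(i^{3/4})}$. The complement has superexponentially small probability, so $\hat g$ is a profile.

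For (a), take $g=\hat g/Q(0)$. Then $c(x)\ge\deg(x)\ge\pi(x)$.

For (b), let $f(x,y)=\pi(x)/\deg(x)$. Then $1/\Delta\le f\le1$ and $f[x]=\pi(x)$. We also have $Bf\ge bf$. Indeed, $f=1$ in the i.i.d. model, while in the uniform model
$$(Bf)(x,y)=1-\frac1{\deg(y)}\ge\frac b{b+1}\ge\frac b{\deg(x)}.$$
Fix $\beta\in(\mu,b)$. For an integer $i_0$ to be chosen, define
$$g_i=\frac{\beta^{-i_0}}{Q(0)}\,\hat g_{i-i_0}\quad(i>i_0),\qquad\tilde f=f-\sum_{i>i_0}Q(i)g_i.$$
By (8) and (9), the subtracted sum is $O((\mu/\beta)^{i_0})$, uniformly over trees and edges. Choose $i_0$ so that $\tilde f\ge(\beta/b)f$. Then $B\tilde f\ge\beta f\ge\beta\tilde f$. Complete the definition by
$$g_i=\eta\,\beta^{-i}\tilde f\quad(i\le i_0),\qquad\eta^{-1}=\sum_{i\le i_0}Q(i)\beta^{-i}.$$
For $i<i_0$, the inequality $g_i\le Bg_{i+1}$ follows from $B\tilde f\ge\beta\tilde f$. For $i=i_0$, it follows from $\eta\tilde f\le\hat g_0/Q(0)$. The remaining requirements are inherited from $\hat g$. Finally, $\sum_iQ(i)g_i=f$, so $c=\pi$. ∎

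### 4.2 The speed limit

**Theorem 4.1.** *Suppose that $G$ follows either model, with $2\le D\le\Delta$ and $\nu>1$. The following hold for protocols that may know the tree.*

*(a) If $1<\lambda<\min\{b,\sqrt\nu\}$, some protocol spreads at rate $\lambda$ with $L_T\to1$.*

*(b) If $b\ge2$ and $1<\lambda<\sqrt\nu$, some protocol spreads at rate $\lambda$ with $\sup_TL_T<\infty$.*

*(c) If $\lambda>b$, there is $\varepsilon=\varepsilon(\lambda,D)>0$ such that every protocol spreading at rate $\lambda$ has $\limsup_TL_T\ge1+\varepsilon$.*

*(d) If $\lambda>\sqrt\nu$, every protocol spreading at rate $\lambda$ has $L_T\ge(\lambda^2/\nu)^Te^{-o(T)}$.*

*The protocols in (a) and (b) reach $n$ nodes in expected time at most $\log_\lambda n+O(1)$.*

The proof is in Appendix D. The table gives the limiting rates when two degrees are equally likely. Its first two rows are distributions simulated in [3].

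| Degrees | Flooding | Pruning | Perfect obfuscation | Bounded leakage |
|---|---|---|---|---|
| 3, 4 | 2.5 | 1.41 | 1.58 | 1.58 |
| 3, 5 | 3 | 1.41 | 1.73 | 1.73 |
| 3, 7 | 4 | 1.41 | 2 | 2 |
| 3, 20 | 10.5 | 1.41 | 2 | 3.24 |

For the first two distributions, the loss of anonymity seen in [3] can be removed at speeds arbitrarily close to half that of flooding. For the last one it cannot: perfect obfuscation forces a slowdown of $\log_2 10.5\approx3.39$.

## 5. Discussion

Staggered diffusion uses the whole tree to compute its profile, and the source draws the schedule in advance. Unlike adaptive diffusion, it is therefore not a local protocol. The impossibility results apply to local protocols as well, but we do not know whether they can approach $\min\{b,\sqrt\nu\}$. Like adaptive diffusion on trees of degree at least three [10], our protocol leaves some nodes uninfected forever.

We have not decided the boundary rates themselves, or found the best leakage constant between $b$ and $\sqrt\nu$. Our guarantee holds in mean, and we do not claim it conditionally on every possible value of $N_T$. Unbounded degrees, cycles, and adversaries with timestamps or several snapshots are outside the model.

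## Appendix A. Two Facts about the Random Tree

**The posterior.** Write $p^S$ for the right side of (2). For a nonnegative invariant function $\Phi(S,x)=\Phi(G,S,x)$, apply (1) to
$$F(x,y)=\sum_S\pi(x)\,\mathbb P_x(V_T=S)\,p^S(y)\,\Phi(S,x).$$
The product $\pi(x)\mathbb P_x(V_T=S)p^S(y)$ is symmetric in $x$ and $y$. Hence
$$\mathbb E\,\Phi(V_T,v^*)=\mathbb E\sum_xp_T(x)\Phi(V_T,x),\tag{10}$$
which says that $p_T$ is the posterior.

**Growth.** Recall that $Z_j=B^j\mathbf 1$.

**Lemma A.1.** *Let $\mathcal G_r$ be the event that, for all $j\le r$ and all edges $e$ starting within distance $r$ of $v^*$,*
$$Z_j(e)\le\nu^j\exp(r^{1/4})\qquad\text{and, if }b\ge2,\qquad Z_j(e)\ge\nu^j\exp(-r^{1/4}).$$
*Then $\mathbb P(\mathcal G_r^c)$ decays faster than every exponential in $r$.*

*Proof.* For an edge leaving $v^*$, the sequence $Z_j$ is a Galton–Watson process with offspring $D-1$. Each $Z_j/\nu^j$ is a conditional expectation of the limit $W$, which has mean one. For bounded offspring, $W$ has a finite exponential moment [7]. Jensen's and Markov's inequalities give $\mathbb P(Z_j\ge s\nu^j)=O(e^{-\delta s})$ for some $\delta>0$, uniformly in $j$.

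Suppose that $b\ge2$, and let $\chi(s)=\mathbb E e^{-sW}$. Then $\chi(1)<1$ and $\chi(\nu s)=\mathbb E[\chi(s)^{D-1}]\le\chi(s)^2$. Iterating gives $\chi(s)\le\exp(-\delta s^\delta)$ for $s\ge1$, after decreasing $\delta$. The same two inequalities give $\mathbb P(Z_j\le\nu^j/s)\le3\chi(s)$.

Take $s=\exp(r^{1/4})$. By (1), the expected number of nodes within distance $r$ of $v^*$ at which a violating edge starts is at most $\Delta^{r+2}$ times the probability that one starts at $v^*$. A union bound over $j$ and the edges leaving $v^*$ finishes the proof. ∎

## Appendix B. Proofs of Propositions 2.1 and 2.2

**Proposition 2.1.** At even $T$, adaptive diffusion infects a ball $S$ of radius $T/2$ in the pruned tree, which gives (a). Given that the pruned tree contains $S$, the probability of infecting exactly $S$ is the same from every noncentral node of $S$, and is zero from the center [3, Section 3]. From the source $v\in S$, the pruned tree contains $S$ with probability
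$$\frac{b+1}{\deg(v)}\prod_{x\text{ interior in }S}\binom{\deg(x)-1}{b}^{-1}.$$
For a leaf $v$, the first factor is the probability that $v$ keeps its neighbor in $S$. For an interior $v$, it comes from $\binom d{b+1}=\frac d{b+1}\binom{d-1}b$. Multiplying by $\pi(v)=\deg(v)$ removes the dependence on $v$. ∎

**Proposition 2.2.** Write $\bar p=\max_xp_t(x)$. The posterior probability that the source is thin is at most $\bar pX_t$. By (10), every nonnegative invariant function $\Psi$ of the snapshot satisfies
$$\mathbb E[\Psi/X_t;\ v^*\text{ thin}]\le\mathbb E[\bar p\,\Psi].\tag{11}$$
Taking $\Psi=N_t$ proves (a).

For (b), let $w(x)\le\Delta^{r+1}$ count the thin nodes within distance $r$ of $x$, and take $\Psi=\sum_{x\in V_t}w(x)$. The message moves at most one hop per step, so $X_{t+r}\le\Psi$. By (10),
$$\mathbb E[\bar p\,\Psi]=\mathbb E\sum_{x\in V_t}p_t(x)w(x)+\mathbb E\sum_{x\in V_t}(\bar p-p_t(x))w(x)\le\mathbb E\,w(v^*)+\Delta^{r+1}(L_t-1).$$
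The ball of radius $r$ around a thin node has at most $(2r+1)b^r$ nodes. Apply (1) to the indicator that $y$ is thin and within distance $r$ of $x$. Since $1\le\pi\le\Delta$, this gives $\mathbb E\,w(v^*)\le\Delta(2r+1)b^r\alpha_r$. Substitute into (11) and divide by $\alpha_r$. ∎

## Appendix C. Proof of Theorem 3.1

Fix a large $T$, and define $k$ by $t_k\le T<t_{k+1}$. Then $k=\Theta(\log T)$, and
$$H_k\ge\frac T{\sigma\rho}-O(k),\qquad t_{k+1}-T\le(\rho-1)T+O(k).\tag{12}$$
Only $O(1)$ levels $m\ge k$ have $H_m\le T$. For each of them, $A_m\le e^{o(T)}$ and $J_m=o(T)$.

Let $i$ be the height of the source, and put $n=\max\{k,m(i)\}$. Call the source *covered* if $T\ge t_n-i$. This is automatic when $n=k$. A covered source has $H_n\le T$, because $i\le H_n$ and $t_n\ge2H_n$.

### C.1 A description that omits the source

For a covered source, let $Y$ consist of:

- the level $n$ and the ray from $u_n$ onward, which together fix all parents and heights;
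- the final lags $(a_m^*)_{m\ge n}$;
- the skeleton, and the lags of all gates at time $T$.

Let $V(Y)$ be the result of Step 6 at time $T$ when the ray is taken to start at $u_n$. All nodes below $u_n$ then count as off-ray nodes of zone $n$.

We claim that $V(Y)=V_T$. The gate $u_n$ belongs to both sets, since $H_n\le T$. Otherwise the two rules can differ only below $u_n$.

Consider first a node below $u_n$ that is off the true ray. If $n=m(i)$, its conditions are unchanged. If $n>m(i)$, then $n=k$, so (R3) holds under both rules. In this case every $u_m$ with $m<n$ has current lag $a_m^*$, because $T\ge t_{m+1}$. So (R1) and (R2) together impose the same conditions under both rules.

Consider next a node of the true ray, with height $j\in[i,H_n)$. It lies in $V_T$ because $j\le T$. It satisfies (R1) and (R2) because the final lags lie in $O_i$, and it satisfies (R3) because the source is covered. This proves the claim.

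### C.2 One measure dominates every source

For $n\ge k$, define a measure $M_n$ on descriptions $Y$ as follows.

- Give each directed edge $e$ of $G$ the weight $g_{H_n}(e)$ of being the edge $e_{H_n}$ that leaves $u_n$.
- Give the final lags the measure $R\,\Omega_n$ restricted to $O_{H_n}$, where
$$R=\mu_{k-1}^{\,a_k(T)-a_k^*}\ \text{ if }n=k,\qquad R=1\ \text{ if }n>k.$$
- Run Steps 2, 3 and 5 as if $u_n$ were a source of height $H_n$.

In both cases,
$$1\le R\le\mu_{k-1}^{\,t_{k+1}-T}=\theta^{\,t_{k+1}-T}e^{o(T)}.\tag{13}$$

**Lemma C.1.** *For every node $v$ and every $n\ge k$,*
$$\pi(v)\,\mathbb P_v(\text{covered with level }n,\ Y\in\cdot\,)\le M_n(\cdot).$$

*Proof.* Write $H=H_n$. Together, $Y$ and $v$ determine the height $i$, the path $e_i,\dots,e_H$, and the lags $a_m^*$ of the gates on that path. Given these data and the higher final lags, the rest of $Y$ has the same conditional law under both measures. It remains to compare the weights of these data.

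Under $\mathbb P_v$, the factor $Q(i)$ of Step 1 cancels the normalization of Step 4. Apart from $1/c(v)$, the path has weight
$$g_i(e_i)\prod_{j=i}^{H-1}\frac{g_{j+1}(e_{j+1})}{(Bg_{j+1})(e_j)}=g_H(e_H)\prod_{j=i}^{H-1}\frac{g_j(e_j)}{(Bg_{j+1})(e_j)}.\tag{14}$$
The right side is the weight under $M_n$ of choosing $e_H$ and keeping the path in the skeleton.

By consistency of the measures $\Omega_m$, the lags have weight
$$\mathbf 1_{O_i}\;\Omega_n(da^*)\prod_{m=m(i)}^{n-1}K_m(a_{m+1}^*,a_m^*)$$
under $\mathbb P_v$. The event $O_i$ implies $O_{H_n}$. If $m(i)=n$, the product is empty and $R\ge1$ suffices. Otherwise $n=k$, and under $M_n$ the factor $K_{k-1}(a_k^*,a_{k-1}^*)$ is replaced by $R\,K_{k-1}(a_k(T),a_{k-1}^*)$. By (5) and $a_k(T)\ge a_k^*$, the replacement is at least as large.

The law of $Y$ on the stated event is therefore at most $M_n/c(v)$, and $c(v)\ge\pi(v)$. ∎

Let $q(Y,x)$ be the probability that the adversary outputs $x$ on seeing $V(Y)$, so that $\sum_xq(Y,x)\le1$. For a nonnegative invariant function $\psi(Y,y)$, apply (1) to
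$$F(x,y)=\pi(x)\,\mathbb E_x[q(Y,x)\psi(Y,y);\ \text{covered with level }n].$$
Lemma C.1 gives
$$\mathbb E\Big[\sum_y\psi(Y,y);\ \hat v=v^*,\text{ covered with level }n\Big]\le\mathbb E\Big[\frac1{\pi(v^*)}\int\psi(Y,v^*)\,dM_n\Big].\tag{15}$$

### C.3 Probability of detection

We bound $L_T=\mathbb E[N_T;\hat v=v^*]$ by splitting the infected nodes into classes. For a covered source, the ray and the zones refer to $Y$. For an uncovered source, they refer to the true ray. An off-ray node of zone $\ell$ is *low* if its height is at most $H_{\ell-1}$. All other nodes, including those on the ray, are *high*.

By (R3), zone $\ell$ contains infected nodes only if $H_\ell\le T$. Its high nodes lie within distance $H_\ell-H_{\ell-1}\le(\rho-1)T+2$ of $u_\ell$. So the number of infected high nodes is at most a deterministic quantity
$$U_T=\Delta^{(\rho-1)T}e^{o(T)}.$$

**Uncovered sources.** Here $n=m(i)>k$ and $t_n-T>i>H_{n-1}$. The sequence $t_m-H_{m-1}$ is increasing for large $m$, so $t_\ell-T>H_{\ell-1}$ for every $\ell\ge n$. By (R3), every infected node is high. Since $c\ge1$,
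$$\mathbb P(i>H_k)\le\sum_{j>H_k}Q(j)\,\mathbb E\,g_j[v^*]\le(\mu/\nu)^{H_k}e^{o(T)}.\tag{16}$$
The contribution to $L_T$ is at most $U_T$ times (16). It tends to zero by (4) and (12).

**High nodes of covered sources.** Use (15) with $\psi=U_T\mathbf 1\{y=u_n\}$. By (12) and (13), the contribution of level $n$ is at most
$$U_T\,\mu^{(\rho-1)T}e^{o(T)}\,Q(H_n)\,\mathbb E\,g_{H_n}[v^*]\le(\Delta\mu)^{(\rho-1)T}(\mu/\nu)^{H_k}e^{o(T)}.$$
This tends to zero by (4) and (12), and there are $O(1)$ levels to consider.

**Low nodes in a zone $\ell>k$.** Fix $k\le n\le\ell$ with $\ell>k$ and $H_\ell\le T$. Let $\psi$ be $\mathbf 1\{y=u_n\}$ times the number of infected low nodes of zone $\ell$. On the right side of (15) we then have $u_n=v^*$.

The integral is always at most $e^{O(T)}$, so the complement of $\mathcal G_{T+2}$ contributes $o(1)$. On $\mathcal G_{T+2}$, at most $\nu^{H_\ell-j}e^{o(T)}$ nodes of height $j$ lie below $u_\ell$. A low node of zone $\ell$ and height $j$ is infected only if both of the following hold.

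- Its gate of level $\ell-1$ has lag at most $J_{\ell-1}+j$. Given the final lags and the skeleton, (5) bounds the probability of this by
$$\mu_{\ell-1}^{\,j-a_\ell(T)}\le\mu^j\theta^{-(t_{\ell+1}-T)}.$$
- We have $a_\ell^*\le J_\ell+j$. On the support of $\Omega_n$, this forces $a_n^*\le j+J_n+\dots+J_\ell$, an event of $\Omega_n$-measure at most $\mu^je^{o(T)}$.

Combining these with (3), (13) and $H_n\ge H_k$, the contribution is at most
$$o(1)+e^{o(T)}\,\nu^{H_\ell-H_k}\,\theta^{-(t_{\ell+1}-t_{k+1})}\sum_{j\ge0}(\mu^2/\nu)^j.$$
The sum converges because $\mu<\sqrt\nu$. Since $\theta^{t_m}=\nu^{H_m+O(1)}$, the remaining exponent of $\nu$ is, up to $O(1)$,
$$(H_\ell-H_k)-(H_{\ell+1}-H_{k+1})\le-(\rho-1)^2\rho^k+O(k).$$
As $\rho^k=\Theta(T)$, the contribution tends to zero. There are $O(1)$ pairs $(n,\ell)$.

**Low nodes in zone $k$.** This is the main term, and it occurs only for $n=k$. Let $\psi(Y,y)$ indicate that $y$ is an infected low node of zone $k$. Fix a height $j\le H_{k-1}$.

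Summing (14) over paths shows that $y$ is a kept node of height $j$ below $u_k$ with total weight $g_j[y]$. We must multiply this by the weight of the lags that allow its infection.

Let $\omega_j(a)$ be the probability that all gates of levels $m(j),\dots,k-1$ at or above $y$ satisfy (R1), given that the one of level $k-1$ has lag $a$. By (5),
$$R\,K_{k-1}(a_k(T),a)\le\mu_{k-1}^{-a_k^*-J_{k-1}}\kappa_{k-1}(a).$$
Also $\int\mu_{k-1}^{-a_k^*}\,d\Omega_k\le A_kz_k=A_{k-1}\mu_{k-1}^{J_{k-1}}$. So the weight of the lags is at most
$$Q_k(j):=A_{k-1}\sum_a\kappa_{k-1}(a)\,\omega_j(a).$$

Put $m=m(j)$, and apply (7) repeatedly. This shows that $Q_k(j)$ is the mass, under $A_m\,\kappa_m\otimes\phi_{m+1}\otimes\cdots$, of the set cut out by those constraints defining $Q(j)$ that involve only coordinates below $k$. Hence $Q_k(j)\le A_m\mu_m^{J_m+j}\le C\mu^j$, and $Q_k(j)$ decreases to $Q(j)$ as $k\to\infty$.

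By (15), the contribution is at most
$$\sum_{j\le H_{k-1}}Q_k(j)\,\mathbb E\frac{g_j[v^*]}{\pi(v^*)}.$$
By (3) and dominated convergence, this tends to $\mathbb E[c(v^*)/\pi(v^*)]$. Adding the four contributions proves part (b).

### C.4 Spreading rate

Take $T=t_{k+1}-1$, so that $R\le\mu$. Let $E$ be the event that $m(i)<k$ and $a_k^*\le J_k$. The product form of $\Omega_{m(i)}$, together with (3), (6) and (8), gives
$$\mathbb P(E^c)\le\sum_{j>H_{k-1}}C\mu^j\,\mathbb E\,g_j[v^*]+\varepsilon_k\sum_{j\ge0}C\mu^j\,\mathbb E\,g_j[v^*]=O(\varepsilon_k).$$

On $E$ the source is covered with level $k$. For $s>0$, Lemma C.1 gives
$$\pi(x)\,\mathbb P_x(E,\ u_k=y,\ N_T\le s)\le M_k\big(u_k=y,\ a_k^*\le J_k,\ x\in V(Y),\ |V(Y)|\le s\big).$$
When the right side is summed over $x$, each $Y$ is counted at most $s$ times. By (1),
$$\mathbb P(E,\ N_T\le s)\le s\,A_k\,\mu^{J_k+1}\,\mathbb E\,g_{H_k}[v^*]\le s\,\nu^{-H_k+o(H_k)}.$$

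Take $s=\lambda^{t_{k+2}}$. We have $t_{k+2}=\sigma\rho^2H_k+O(k)$, and $\lambda^{\sigma\rho^2}<\nu$ by (4). So the last bound is exponentially small in $H_k$.

The infection only grows. Hence, for every $t\in[t_{k+1},t_{k+2})$,
$$\mathbb P(N_t<\lambda^t)\le\mathbb P(N_T\le s)=O(\varepsilon_k).$$
Since $k=\Theta(\log t)$, this decays faster than every power of $t$, which proves part (a). ∎

## Appendix D. Proof of Theorem 4.1

**Parts (a) and (b).** For (a), note that $b\ge2$, choose $\mu\in(\lambda,\min\{b,\sqrt\nu\})$, and apply Theorem 3.1 to the profile of Proposition 4.1(b). It gives $\limsup L_T\le1$, and $L_T\ge1$ always.

For (b), choose $\mu\in(\lambda,\sqrt\nu)$ and use Proposition 4.1(a). Then $\limsup L_T\le\mathbb E\,c(v^*)<\infty$, and each $L_T$ is finite because degrees are bounded.

In both cases, Theorem 3.1(a) bounds the expected time to reach $n$ nodes by
$$\sum_{T\ge0}\mathbb P(N_T<n)\le\lceil\log_\lambda n\rceil+\sum_{T\ge0}\mathbb P(N_T<\lambda^T)=\log_\lambda n+O(1).$$

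**Part (c).** Since $\lambda>b$, we can choose $r$ such that
$$\Lambda:=\Delta(2r+1)b^r+1<\lambda^r.$$
Put $\varepsilon=\alpha_r\Delta^{-r-1}$, and suppose that $L_t\le1+\varepsilon$ for all $t\ge T_0$. For these $t$, Proposition 2.2 and Jensen's inequality give
$$\mathbb E\Big[\log\frac{X_{t+r}}{X_t}\,\Big|\,v^*\text{ thin}\Big]\le\log\Lambda,\qquad\mathbb E\Big[\log\frac{N_t}{X_t}\,\Big|\,v^*\text{ thin}\Big]\le\log\frac2{\alpha_r}.$$
Summing over $j$ consecutive intervals of length $r$, we obtain
$$\mathbb E[\log N_{T_0+jr}\mid v^*\text{ thin}]\le j\log\Lambda+O(1).$$
The conditioning event has fixed positive probability, and $\log N_t\ge0$. So spreading at rate $\lambda$ makes the left side at least $(1-o(1))\,jr\log\lambda$ as $j\to\infty$. This contradicts $\Lambda<\lambda^r$. Hence $L_t>1+\varepsilon$ for infinitely many $t$.

**Part (d).** Let $z$ be a Jordan center of the finite tree $V_T$, and let $r\le T$ be its radius. Every $x\in V_T$ is at distance at least $\operatorname{dist}(x,z)+r-1$ from some infected node. So every possible source lies within distance $T-r+1$ of $z$.

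On $\mathcal G_{T+2}$ there are therefore at most $\nu^{T-r}e^{o(T)}$ possible sources, while $N_T\le\nu^re^{o(T)}$. It follows that
$$N_T\max_xp_T(x)\ge N_T^2\,\nu^{-T}e^{-o(T)}.$$
With probability tending to one, both $\mathcal G_{T+2}$ and $N_T\ge\lambda^T$ hold. Taking expectations proves (d). ∎
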